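# Distributionally Robust Project Crashing with Nonnegative Uncorrelated Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment models of project crashing have a convex objective when activity durations are allowed to be negative. We study the problem without this relaxation. The durations are nonnegative and uncorrelated, and their means and standard deviations are chosen to minimize the worst-case expected makespan, subject to one budget on a sum of activity costs. This objective is not convex. For every network with $m$ activities, we give a deterministic polynomial time algorithm that respects the budget and is within a factor $O(\log^3 m)$ of optimal. Costs may be nonconvex or discrete, provided that the cheapest way to meet given bounds on an activity's two moments can be computed. The underlying linear program also evaluates any given plan within a factor $O(\log m)$. Two further results assume that no standard deviation exceeds its mean. First, the guarantees extend to a bounded number of common factors with nonnegative loadings, if a fixed share of each variance is specific to the activity. Second, a plan optimized without the nonnegativity constraint can be worse than the optimum by a factor of order $m^{1/4}$, and this order is sharp.

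**Keywords:** project crashing, distributionally robust optimization, nonnegative support, moment bounds, approximation algorithms

## 1 Introduction

A project consists of activities, some of which must finish before others can start. We describe it by a directed acyclic network whose $m\ge 2$ arcs are the activities. Parallel arcs are allowed, and every arc lies on a path from the start node to the end node. Write $e\prec f$ if such a path uses $e$ before $f$. Number the activities so that $e\prec f$ implies $e<f$, and add a symbol $0$ with $0\prec e$ for all $e$.

The makespan $Z(\boldsymbol t)$ is the length of a longest start–end path under the durations $\boldsymbol t$. A *chain* is a set of activities totally ordered by $\prec$. For $\boldsymbol t\ge 0$,

$$Z(\boldsymbol t)=\max_{C\text{ a chain}}\ \sum_{e\in C}t_e. \tag{1.1}$$

To crash a project is to spend a budget on shortening its activities. With known durations and linear costs, this is a linear program (see [10, 12]). With uncertain durations, a manager can also pay to make them less variable. Ahipasaoglu, Natarajan and Shi [1] model this by letting the manager choose the means $\boldsymbol\mu$ and standard deviations $\boldsymbol\sigma$. Each choice is judged by the largest expected makespan consistent with it and with the available correlation information.

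Their model lets durations be negative. They explain that nonnegativity is computationally difficult, and that negative values are unlikely when the means are large relative to the standard deviations. They also use the identity correlation matrix in place of the customary independence assumption. Their exact formulations for general networks do not use zero correlations between activities that leave different nodes, and they close by asking for approximation guarantees when the whole correlation matrix is given.

We give such guarantees for uncorrelated durations and for a class of factor models, while keeping the durations nonnegative. We also show that nonnegativity can change the quality of a plan by a polynomial factor.

### Notations

Vectors and matrices are bold, random quantities in the main text carry a tilde, and $[m]=\{1,\dots,m\}$. For $R\subseteq[m]$, we write $t(R)=\sum_{e\in R}t_e$, and $\boldsymbol t_R$ is $\boldsymbol t$ with its entries outside $R$ set to zero. We put $\operatorname{osc}_R(\boldsymbol v)=\max_{e\in R}v_e-\min_{e\in R}v_e$, with value zero if $R$ is empty. A matrix is *completely positive* if it is a finite sum of matrices $\boldsymbol b\boldsymbol b^T$ with $\boldsymbol b\ge0$. Powers of two may have negative exponents. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

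## 2 Literature Review

### 2.1 Bounds on the Expected Makespan

When dependence is unrestricted, the worst-case expected makespan can be found by convex optimization from marginal distributions [14] or marginal moments [2, 4]. Edmonds and Chakraborty [8] bound the first two moments of the longest path from those of nonnegative arc lengths. Correlations within the set of arcs at a node lead to exact semidefinite programs [1, 16]. Roos and den Hertog [17] treat independent durations with given support, mean and mean absolute deviation.

The closest model to ours is that of Natarajan, Teo and Zheng [15]. They represent the bound for nonnegative durations with a given mean and covariance as a completely positive program, and relax it to a semidefinite program. For a general covariance matrix, it is NP-hard even to decide whether a nonnegative distribution exists [3].

### 2.2 Project Crashing

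Goh and Hall [11] minimize conic upper bounds derived from decision rules. Kong et al. [13] use copositive programming for the related problem of appointment scheduling. These works do not bound the approximation ratio for general project networks.

Deterministic crashing with a finite list of durations for each activity is NP-hard [7]. Skutella [18] approximates it, within the budget, by a factor logarithmic in the ratio of the largest to the smallest positive duration.

In this paper we approximate crashing with nonnegative uncorrelated durations within a factor $O(\log^3 m)$, on any network, under one separable budget constraint (Theorem 1). We evaluate a given plan within a factor $O(\log m)$ (Theorem 2). When $\boldsymbol\sigma\le\boldsymbol\mu$, we show that the worst loss from ignoring nonnegativity has order $m^{1/4}$ (Theorem 3). We know of no published polylogarithmic guarantee for this crashing problem.

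The proofs rest on an alternative. A large delay can be made uncorrelated with earlier delays if its location is random over a set of activities whose total mean is large enough to offset it. If the network offers few such sets in sequence, its activities can be grouped into clusters of small total mean, of which any path meets few. One linear program captures both cases.

The clustering adapts the random partitions of Calinescu, Karloff and Rabani [5], the telescoping over scales of Fakcharoenphol, Rao and Talwar [9], and Cohen's random ranks for reachability [6]. Rounding by cutting the time axis of a fractional schedule is in the spirit of [18].

## 3 Model, Bounds and Linear Programming Formulation

### 3.1 Model

Every pair of moments considered below satisfies either $\mu_e>0$ and $\sigma_e\ge0$, or $\mu_e=\sigma_e=0$. For a correlation matrix $\boldsymbol\rho$, define

$$\phi_{\boldsymbol\rho}(\boldsymbol\mu,\boldsymbol\sigma)=\sup\big\{\mathbb E Z(\tilde{\boldsymbol t}):\ \tilde{\boldsymbol t}\ge0,\ \mathbb E\tilde{\boldsymbol t}=\boldsymbol\mu,\ \operatorname{Cov}(\tilde{\boldsymbol t})=\operatorname{Diag}(\boldsymbol\sigma)\boldsymbol\rho\operatorname{Diag}(\boldsymbol\sigma)\big\}. \tag{3.1}$$

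We write $\phi=\phi_{\boldsymbol I}$. A *plan* chooses a pair $(\mu_e,\sigma_e)$ from a set $\Omega_e$ for each activity, at a cost $c_e(\mu_e,\sigma_e)\ge0$. Given a rational budget $B$, the crashing problem is

$$\mathrm{OPT}=\inf\Big\{\phi(\boldsymbol\mu,\boldsymbol\sigma):\ (\mu_e,\sigma_e)\in\Omega_e\ \ \forall e,\quad \sum_e c_e(\mu_e,\sigma_e)\le B\Big\}. \tag{3.2}$$

**Assumption 1.** Problem (3.2) is feasible. All positive means in the sets $\Omega_e$ lie between two given positive rationals $\mu_{\min}$ and $\mu_{\max}$. Given $e$ and rational bounds $\nu,\tau\ge0$, with $\tau=\infty$ allowed, we can find in polynomial time a cheapest pair in $\Omega_e$ with $\mu_e\le\nu$ and $\sigma_e\le\tau$, or learn that no pair meets the bounds. The pair and its cost are rational.

The assumption covers finite lists with arbitrary costs, so (3.2) is NP-hard by [7]. It also covers the box constraints and decreasing costs of [1, (3.4)], when the lower bounds on the means are positive and the costs can be evaluated exactly.

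Our upper bounds hold for a larger set of distributions. For $R\subseteq[m]$, let

$$\bar\phi_R(\boldsymbol\mu,\boldsymbol\sigma)=\sup\big\{\mathbb E Z(\tilde{\boldsymbol t}_R):\ \tilde{\boldsymbol t}\ge0,\ \mathbb E\tilde{\boldsymbol t}=\boldsymbol\mu,\ \operatorname{Diag}(\boldsymbol\sigma)^2-\operatorname{Cov}(\tilde{\boldsymbol t})\text{ is positive semidefinite}\big\},$$

and put $\bar\phi=\bar\phi_{[m]}$. Jensen's inequality and (1.1) give

$$Z(\boldsymbol\mu)\le\phi\le\bar\phi,\qquad \bar\phi_R\le\mu(R),\qquad \bar\phi_{Q\cup R}\le\bar\phi_Q+\bar\phi_R. \tag{3.3}$$

**Theorem 1.** *Under Assumption 1, a deterministic polynomial time algorithm finds a plan of cost at most $B$ with*

$$\phi(\boldsymbol\mu,\boldsymbol\sigma)\le\bar\phi(\boldsymbol\mu,\boldsymbol\sigma)\le O(\log^3m)\,\mathrm{OPT}.$$

*For every rational $\varepsilon\in(0,1]$, it also finds a plan of cost at most $(1+\varepsilon)B$ with $\bar\phi\le O(\varepsilon^{-1}\log^2m)\,\mathrm{OPT}$.*

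**Theorem 2.** *Given rational moments $(\boldsymbol\mu,\boldsymbol\sigma)$, one can compute in polynomial time a number $T$ with $T/2\le\phi\le\bar\phi\le O(\log m)\,T$.*

Assumption 1 lets us check whether the all-zero plan is feasible. We assume from now on that it is not. Then (3.3) gives $\mu_{\min}\le\mathrm{OPT}\le m\mu_{\max}$.

### 3.2 Lower Bounds from Random Walks

We first show how to complete a distribution so that it has exactly the required moments.

**Lemma 1.** *Let $\boldsymbol\rho$ be completely positive and $\boldsymbol\Sigma=\operatorname{Diag}(\boldsymbol\sigma)\boldsymbol\rho\operatorname{Diag}(\boldsymbol\sigma)$. Suppose that $\tilde{\boldsymbol s}\ge0$, that $\mathbb E\tilde{\boldsymbol s}\le\boldsymbol\mu$, and that $\boldsymbol\Sigma-\operatorname{Cov}(\tilde{\boldsymbol s})$ is completely positive. Then $\mathbb EZ(\tilde{\boldsymbol s})\le\phi_{\boldsymbol\rho}(\boldsymbol\mu,\boldsymbol\sigma)$.*

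*Proof.* Fix $a\in(0,1)$. The matrix

$$\boldsymbol\Sigma-a^2\operatorname{Cov}(\tilde{\boldsymbol s})=a^2\big(\boldsymbol\Sigma-\operatorname{Cov}(\tilde{\boldsymbol s})\big)+(1-a^2)\boldsymbol\Sigma$$

equals $\sum_j\boldsymbol b_j\boldsymbol b_j^T$ for some $\boldsymbol b_j\ge0$. Its diagonal vanishes wherever $\mu_e=0$, so the $\boldsymbol b_j$ vanish there too.

Let the $\tilde N_j$ be Poisson variables of mean $\delta^2$, independent of each other and of $\tilde{\boldsymbol s}$. The vector $\tilde{\boldsymbol\eta}=\delta^{-1}\sum_j\tilde N_j\boldsymbol b_j$ is nonnegative and has covariance $\sum_j\boldsymbol b_j\boldsymbol b_j^T$. Its mean $\delta\sum_j\boldsymbol b_j$ is at most $(1-a)\boldsymbol\mu$ for small $\delta>0$. Adding a nonnegative constant vector to $a\tilde{\boldsymbol s}+\tilde{\boldsymbol\eta}$ therefore gives a distribution feasible in (3.1). Hence $\phi_{\boldsymbol\rho}\ge a\,\mathbb EZ(\tilde{\boldsymbol s})$, and we let $a\to1$. □

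A *step* at $u\in\{0,\dots,m\}$ is a probability vector $\boldsymbol\pi$ on $\{e:e\succ u\}$. Its *front* is

$$\operatorname{fr}(\boldsymbol\pi)=\Big\{e\succ u:\ \sum_{f\ge e}\pi_f\ge\tfrac12\Big\}.$$

Here $f\ge e$ refers to the numbering. The front consists of the successors of $u$ up to a median of $\boldsymbol\pi$, so

$$\pi(\operatorname{fr}(\boldsymbol\pi))\ge\tfrac12. \tag{3.4}$$

A *policy* assigns to each $u$ either the instruction to stop, or a step $\boldsymbol\pi^u$ together with heights $h^u_e\ge0$. The heights must vanish outside $\operatorname{fr}(\boldsymbol\pi^u)$ and satisfy $\pi^u_eh^u_e\le\mu_e$. A *mixed policy* draws one of finitely many policies at the outset.

A policy defines a walk that starts at $0$ and moves according to the steps. When it moves from $u$ to $e$, it places the delay $\tilde d_e=h_e^u$ on $e$. Unvisited activities have $\tilde d_e=0$. The *gain* is $g=\sum_e\mathbb E\tilde d_e$, and the *load* on $e$ is $q_e=\mathbb E\tilde d_e^{\,2}$.

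**Proposition 1.** *If a mixed policy has $q_e\le\sigma_e^2$ for all $e$, then $g\le4\phi(\boldsymbol\mu,\boldsymbol\sigma)$.*

*Proof.* See Appendix. □

We use this bound in dual form, with the conventions $0/0=0$ and $\infty\cdot0=0$.

**Proposition 2.** *There are $\lambda_1,\dots,\lambda_m\in[0,\infty]$ and $v_0,\dots,v_m\ge0$ such that*

$$v_0+\sum_e\frac{\sigma_e^2}{\lambda_e}\le8\phi(\boldsymbol\mu,\boldsymbol\sigma) \tag{3.5}$$

*and, for every $u$ and every step $\boldsymbol\pi$ at $u$,*

$$v_u\ge\sum_e\pi_ev_e+\sum_{e\in\operatorname{fr}(\boldsymbol\pi)}\min(\lambda_e\pi_e,\mu_e). \tag{3.6}$$

*Proof.* Set $\lambda_e=0$ if $\sigma_e=0$, and consider only policies that give these activities height zero. The vectors $(g,\boldsymbol q)$ of the mixed policies form a convex set, which contains the origin. By Proposition 1, the supremum of $g$ over this set, subject to $q_e\le\sigma_e^2$ whenever $\sigma_e>0$, is at most $4\phi$. The origin satisfies these constraints strictly. Hence there are Lagrange multipliers $\kappa_e\ge0$ such that every such policy satisfies

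$$g+\sum_{e:\sigma_e>0}\kappa_e(\sigma_e^2-q_e)\le4\phi.$$

Put $\lambda_e=1/(2\kappa_e)$ when $\sigma_e>0$. For any choice of steps, use the heights $\min(\lambda_e,\mu_e/\pi^u_e)$ on the activities in the front with $\pi_e^u>0$. Then $\kappa_eq_e\le\frac12\mathbb E\tilde d_e$, so $g+\sum_e\sigma_e^2/\lambda_e\le8\phi$.

For $u=m,m-1,\dots,0$, define $v_u$ as the supremum of the right side of (3.6), or as zero if $u$ has no successor. Nearly optimal steps give policies with gain arbitrarily close to $v_0$. This proves (3.5). □

### 3.3 Upper Bounds from Schedules

Fix a power of two $T$, which will serve as a guess of OPT, and put

$$L=\lceil\log_2m\rceil,\qquad \mathcal D=\{2^jT:\ -L\le j\le5\},\qquad J=|\mathcal D|=L+6.$$

Suppose that each activity in a set $R$ has a *level* $\lambda_e\in\mathcal D$ with $\lambda_e\ge\mu_e$. We call $\boldsymbol y\in\mathbb R^R$ a *sparse schedule* if $y_e\le y_f$ whenever $e\prec f$, and

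$$\mu\big(\{e\in R:\ e\succ u,\ \lambda_e=\lambda,\ y_e<y_u+\lambda\}\big)\le\lambda\qquad\forall u\in R,\ \lambda\in\mathcal D. \tag{3.7}$$

In words, the successors of $u$ that have level $\lambda$ and are scheduled within time $\lambda$ of $u$ have total mean at most $\lambda$.

**Proposition 3.** *If $\boldsymbol y$ is a sparse schedule for $R$, then*

$$\bar\phi_R(\boldsymbol\mu,\boldsymbol\sigma)\le\sum_{e\in R}\frac{\sigma_e^2}{\lambda_e}+12J\operatorname{osc}_R(\boldsymbol y)+192JT.$$

*Proof.* See Appendix. □

### 3.4 Linear Programming Formulation

An *option* for activity $e$ is a triple $o=(\nu_o,\tau_o,\lambda_o)$, consisting of a bound on the mean, a bound on the standard deviation and a level. There are two kinds, each with a *penalty* $\omega_o$:

1. $\nu_o,\tau_o,\lambda_o\in\mathcal D$ and $\nu_o\le\lambda_o$, with $\omega_o=\tau_o^2/\lambda_o$;
2. $\nu_o\in\mathcal D$, $\tau_o=\infty$ and $\lambda_o=0$, with $\omega_o=\nu_o$.

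Let $O_e$ contain the options for which some pair in $\Omega_e$ satisfies $\mu_e\le\nu_o$ and $\sigma_e\le\tau_o$. To *execute* $o$ is to choose a cheapest such pair, and $c_o$ denotes its cost. Options of different activities are regarded as distinct. The program LP$(T)$ gives each option a weight $z_o$:

$$\begin{aligned}
\min_{\boldsymbol z,\boldsymbol v\ge0}\quad&v_0+\sum_oz_o\omega_o\\
\text{s.t.}\quad&\sum_oz_oc_o\le B,\qquad\sum_{o\in O_e}z_o=1\quad\forall e,\\
&v_u\ge\sum_e\pi_ev_e+\sum_{e\in\operatorname{fr}(\boldsymbol\pi)}\sum_{o\in O_e}z_o\min(\lambda_o\pi_e,\nu_o)\quad\forall u,\ \forall\text{ steps }\boldsymbol\pi\text{ at }u.
\end{aligned} \tag{3.8}$$

**Proposition 4.** *LP$(T)$ is equivalent to a linear program of polynomial size. If a plan of cost at most $B$ has $\phi\le T$, then LP$(T)$ has value at most $100T$.*

*Proof.* Fix $u$ and $d\succ u$. Consider the polytope of pairs $(\boldsymbol\pi,\boldsymbol r)$ in which $\boldsymbol\pi$ is a step at $u$ with $\sum_{f\ge d}\pi_f\ge\frac12$, and

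$$0\le r_o\le\min(\lambda_o\pi_e,\nu_o)\qquad(o\in O_e,\ e\succ u,\ e\le d).$$

For such a step, the front contains all successors up to $d$. Every step occurs when $d$ is the last element of its front. The last constraints in (3.8) therefore say exactly that, for each $d$, the maximum of $\sum_e\pi_ev_e+\sum_or_oz_o$ over this polytope is at most $v_u$. The polytope does not depend on $(\boldsymbol z,\boldsymbol v)$. Dualizing these $O(m^2)$ linear programs proves the first claim.

For the second claim, take $\boldsymbol\lambda$ and $\boldsymbol v$ from Proposition 2, and let $S=\{e:\lambda_e>32T\}$. If $\mu(S)>0$, apply (3.6) at $u=0$ with $\boldsymbol\pi=\boldsymbol\mu_S/\mu(S)$. By (3.4),

$$\tfrac12\min(32T,\mu(S))\le v_0\le8T.$$

Thus $\mu(S)\le16T$.

Let $\hat a$ denote the least element of $\mathcal D$ that is at least $a$, and note that $\mu_e\le T$ by (3.3). If $e\in S$ or $\mu_e\le2^{-L}T$, give weight one to $(\hat\mu_e,\infty,0)$. Otherwise give weight one to $(\hat\mu_e,\hat\sigma_e,\max(\hat\lambda_e,\hat\mu_e))$. This option exists because $\sigma_e^2\le8T\lambda_e\le(16T)^2$. Each chosen option costs no more than the original pair.

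The penalty is at most $\max(2\mu_e,2^{-L}T)$ for $e\in S$, and at most $\max(4\sigma_e^2/\lambda_e,2^{-L}T)$ for $e\notin S$. The penalties therefore total at most $32T+32T+T$. Every chosen option also satisfies

$$\min(\lambda_o\pi_e,\nu_o)\le2\min(\lambda_e\pi_e,\mu_e)+2\mu_e\pi_e.$$

Let $\ell_u$ be the largest total mean of a chain of successors of $u$. Then $\ell_u\ge\mu_e+\ell_e$ for $e\succ u$, and $\ell_0=Z(\boldsymbol\mu)\le T$. Hence $2\boldsymbol v+2\boldsymbol\ell$ satisfies the last constraints of (3.8). The objective is at most $18T+65T\le100T$. □

From now on, $T$ is the least power of two with $T\ge\mu_{\min}$ for which LP$(T)$ has value at most $100T$. Every power of two greater than OPT qualifies. So $T$ is found by solving polynomially many linear programs, and

$$T\le2\,\mathrm{OPT}. \tag{3.9}$$

Fix an optimal solution $(\boldsymbol z,\boldsymbol v)$ and put $w_e=\sum_{o\in O_e}z_o\omega_o$, so that $v_0+\sum_ew_e\le100T$. Steps concentrated on one activity show that $v_u\ge v_e$ whenever $u\prec e$.

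**Proposition 5.** *Consider any plan and a set $R$ with levels $\lambda_e\in\mathcal D$, $\lambda_e\ge\mu_e$. Suppose that, for every $e\in R$, the options $o\in O_e$ with $\nu_o\ge\mu_e$ and $\lambda_o\ge\lambda_e$ have total weight at least $\delta>0$. Then*

$$\bar\phi_R\le\sum_{e\in R}\frac{\sigma_e^2}{\lambda_e}+\frac{24J}{\delta}\operatorname{osc}_R(\boldsymbol v)+192JT.$$

*Proof.* By Proposition 3, it suffices to show that $y_e=-2v_e/\delta$ is a sparse schedule. It is monotone. Suppose that the set $S$ in (3.7) has $\mu(S)>\lambda$ for some $u$ and $\lambda$. Take the step $\boldsymbol\pi=\boldsymbol\mu_S/\mu(S)$ at $u$. For $e\in S$ we have $\lambda\pi_e\le\mu_e$ and $v_e>v_u-\delta\lambda/2$. Then (3.8) and (3.4) give

$$v_u\ge\sum_e\pi_ev_e+\delta\lambda\,\pi(\operatorname{fr}(\boldsymbol\pi))>v_u,$$

a contradiction. □

*Proof of Theorem 2.* If $\boldsymbol\mu=0$, take $T=0$. Otherwise let each $\Omega_e$ consist of the given pair, at cost zero. Then (3.9) gives $T/2\le\phi$.

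Let $\lambda_e$ be a median level under the weights on $O_e$, chosen among the levels of positive weight. Options of level at most $\lambda_e$ have total weight at least $\frac12$. So do options of level at least $\lambda_e$. Put

$$R=\{e:\ \lambda_e>0,\ \sigma_e^2/\lambda_e\le\mu_e\}.$$

Every option of $e$ has $\nu_o\ge\mu_e$ and $\tau_o\ge\sigma_e$. An option of level at most $\lambda_e$ therefore has penalty at least $\sigma_e^2/\lambda_e$ if $e\in R$, and at least $\mu_e$ otherwise. In each case this quantity is at most $2w_e$. Proposition 5 with $\delta=\frac12$, together with (3.3), gives

$$\bar\phi\le2\sum_ew_e+48Jv_0+192JT\le5000JT.\qquad□$$

## 4 Rounding Methods for Project Crashing

In this section we turn the fractional solution into a plan.

### 4.1 Representative Options

For $p\in(0,1)$, let $\gamma_e(p)$ be the least $\gamma$ such that the options of $e$ costing at most $\gamma$ have total weight at least $p$. This quantile function is nondecreasing, and

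$$\sum_e\int_0^1\gamma_e(p)\,dp=\sum_oz_oc_o\le B. \tag{4.1}$$

**Proposition 6.** *For every $e$ and rational $p\in(0,1)$, one can find an option $o(e,p)$ of cost at most $\gamma_e(p)$ with the following property. Any plan that executes $o(e,p)$ for all $e$ in a set $Q$ satisfies*

$$\bar\phi_Q\le\frac{48J(J+1)}{p}\big(\operatorname{osc}_Q(\boldsymbol v)+w(Q)\big)+192JT. \tag{4.2}$$

*Proof.* By Markov's inequality, the options of $e$ with $c_o\le\gamma_e(p)$ and $\omega_o\le2w_e/p$ have total weight at least $p/2$. Among them, those of some single level in $\mathcal D\cup\{0\}$ have total weight at least $\delta=p/(2J+2)$. Let $o(e,p)$ be an option with least $\nu_o$ in this last collection, and let $\lambda_e$ be its level.

If $\lambda_e=0$, the executed pair has $\mu_e\le2w_e/p$. Otherwise it has $\mu_e\le\lambda_e$ and $\sigma_e^2/\lambda_e\le2w_e/p$, and every option in the collection has $\nu_o\ge\mu_e$. Apply (3.3) to the activities of $Q$ in the first case, and Proposition 5 to those in the second. □

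### 4.2 Algorithm

A smaller $p$ lowers the cost bound but increases the factor in (4.2). The algorithm therefore uses a small $p$ only on a proportionally small part of the schedule. It selects the part where this saves the most.

**Algorithm 1: Rounding within the budget**

**Input:** The number $T$ and the solution $(\boldsymbol z,\boldsymbol v)$ of LP$(T)$.

**Output:** A plan.

1. List the activities by nonincreasing $v_e$. Let $\psi_e$ equal $v_0-v_e$ plus the sum of $w_f$ over the activities listed up to and including $e$. Then $\psi_e\in[0,100T]$.
2. For $i=1,\dots,L$, put $o_{ei}=o(e,2^{-i})$ and $\gamma_{ei}=\gamma_e(2^{-i})$. Cut $[0,100T]$ into $2^{i-1}$ intervals of equal length. Let $\mathcal P_i$ group the activities by the interval containing $\psi_e$.
3. Let $o_{e,L+1}$ be a cheapest option of $e$, and let $\gamma_{e,L+1}$ be its cost. Let $\mathcal P_{L+1}$ be the partition into singletons.
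4. Put $Q_1=[m]$. For $i=2,\dots,L+1$, choose $Q_i\in\mathcal P_i$ to maximize $\sum_{e\in Q_i}a_{ei}$, where $a_{ei}=\gamma_{e,i-1}-\gamma_{ei}\ge0$.
5. For each $e$, execute $o_{ei}$ for the largest $i$ such that $e\in Q_i$.

*Proof of Theorem 1.* We first check the budget. Since $\gamma_e$ is nondecreasing,

$$\int_0^1\gamma_e(p)\,dp\ \ge\ \sum_{i=1}^L2^{-i}\gamma_{ei}+2^{-L}\gamma_{e,L+1}\ =\ \gamma_{e1}-\sum_{i=2}^{L+1}2^{1-i}a_{ei}. \tag{4.3}$$

Each $\mathcal P_i$ has at most $2^{i-1}$ parts, so $\sum_{e\in Q_i}a_{ei}\ge2^{1-i}\sum_ea_{ei}$. An activity that executes $o_{ej}$ costs at most

$$\gamma_{ej}=\gamma_{e1}-\sum_{i=2}^ja_{ei}\le\gamma_{e1}-\sum_{i\ge2:\ e\in Q_i}a_{ei}.$$

Summing over $e$ and using (4.3) and (4.1) shows that the plan costs at most $B$.

We next bound the makespan. Let $Q_i'\subseteq Q_i$ contain the activities for which Step 5 uses index $i$. Every executed pair has mean at most $32T$, so $\bar\phi_{Q'_{L+1}}\le32T$.

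For $i\le L$, the activities of $Q_i$ are consecutive in the list. Let $e$ be the first and $f$ the last. Then

$$\operatorname{osc}_{Q_i}(\boldsymbol v)+w(Q_i\setminus\{e\})=\psi_f-\psi_e\le200\cdot2^{-i}T.$$

Apply (4.2) to $Q_i'\setminus\{e\}$ with $p=2^{-i}$, and bound the contribution of $e$ by its mean. This gives

$$\bar\phi_{Q_i'}\le9600J(J+1)T+192JT+32T.$$

The $L+1$ sets $Q_i'$ partition the activities. By (3.3) and (3.9), $\bar\phi=O(J^3T)\le O(\log^3m)\,\mathrm{OPT}$.

For the second claim, execute $o(e,p)$ for every $e$, with $p=\varepsilon/(1+\varepsilon)$. Since $(1-p)\gamma_e(p)\le\int_0^1\gamma_e$, the cost is at most $(1+\varepsilon)B$. Inequality (4.2) with $Q=[m]$ gives $\bar\phi=O(J^2T/\varepsilon)$. □

### 4.3 Correlated Durations

The same plan remains good under a class of correlations. For a correlation matrix $\boldsymbol\rho$ with eigenvalues $\beta_1\ge\dots\ge\beta_m$, put

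$$K(\boldsymbol\rho)=\min_{0\le r<m}\Big(\sqrt r+\max\big(1,\sqrt{\beta_{r+1}}\big)\Big).$$

**Proposition 7.** *Suppose that $\boldsymbol\rho-\alpha\boldsymbol I$ is completely positive for some $\alpha>0$. If $\boldsymbol\sigma\le\boldsymbol\mu$, then*

$$\sqrt\alpha\,\phi\le\phi_{\boldsymbol\rho}\le K(\boldsymbol\rho)\,\bar\phi.$$

*Consequently, if all available pairs satisfy $\sigma_e\le\mu_e$, the approximation ratios of Theorems 1 and 2 hold for the objective $\phi_{\boldsymbol\rho}$ after multiplication by $K(\boldsymbol\rho)/\sqrt\alpha$.*

*Proof.* For the lower bound, apply Lemma 1 to $\sqrt\alpha\,\tilde{\boldsymbol t}$, where $\tilde{\boldsymbol t}$ is any vector feasible for $\phi$.

For the upper bound, let $\tilde{\boldsymbol t}$ be feasible for $\phi_{\boldsymbol\rho}$, fix $r$, and put $\boldsymbol D=\operatorname{Diag}(\boldsymbol\sigma)$. Separate the leading principal components of the standardized durations, at most $r$ of them, to write

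$$\tilde{\boldsymbol t}=\boldsymbol\mu+\boldsymbol D(\boldsymbol A\tilde{\boldsymbol\zeta}+\tilde{\boldsymbol\xi}).$$

Here $\mathbb E\|\tilde{\boldsymbol\zeta}\|_2^2\le r$ and the rows of $\boldsymbol A$ have norm at most one. The remainder $\tilde{\boldsymbol\xi}$ has mean zero, and its covariance has eigenvalues at most $\beta_{r+1}$. Coordinates with $\sigma_e=0$ are left out of this decomposition, which by interlacing does not increase the eigenvalues.

Put $\tilde\kappa=\max(1,\sqrt{\beta_{r+1}})+\|\tilde{\boldsymbol\zeta}\|_2$ and $\tilde{\boldsymbol s}=\boldsymbol\mu+\boldsymbol D\tilde{\boldsymbol\xi}/\tilde\kappa$. Since $\boldsymbol\sigma\le\boldsymbol\mu$, we have $\tilde\kappa\tilde{\boldsymbol s}\ge\tilde{\boldsymbol t}\ge0$. Under the probability measure with density $\tilde\kappa/\mathbb E\tilde\kappa$, the vector $\tilde{\boldsymbol s}$ has mean $\boldsymbol\mu$ and covariance

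$$\boldsymbol D\,\mathbb E\big[\tilde{\boldsymbol\xi}\tilde{\boldsymbol\xi}^T/\tilde\kappa\big]\boldsymbol D\big/\mathbb E\tilde\kappa.$$

This is at most $\boldsymbol D^2$ in the semidefinite order. Hence $\mathbb EZ(\tilde{\boldsymbol t})\le\mathbb E[\tilde\kappa Z(\tilde{\boldsymbol s})]\le\bar\phi\,\mathbb E\tilde\kappa$. Finally, use $\mathbb E\|\tilde{\boldsymbol\zeta}\|_2\le\sqrt r$ and minimize over $r$. □

For example, suppose that a share $\alpha$ of each variance is specific to the activity. Let the rest come, with nonnegative loadings, from $r$ project-wide factors such as weather and from factors confined to disjoint groups of at most $d$ activities. Then $\beta_{r+1}\le d$, so $K(\boldsymbol\rho)\le\sqrt r+\sqrt d$.

## 5 The Effect of Nonnegativity

Let $\phi^{\pm}$ be defined like $\phi$, but without the constraint $\tilde{\boldsymbol t}\ge0$. This is the objective of [1, (3.3)] with the identity correlation matrix.

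**Theorem 3.** *If $\boldsymbol\sigma\le\boldsymbol\mu$, then $\phi\le\phi^\pm\le(1+m^{1/4})\phi$. Hence, when all available pairs satisfy $\sigma_e\le\mu_e$, a feasible plan minimizing $\phi^\pm$ has $\phi\le(1+m^{1/4})\mathrm{OPT}$. For arbitrarily large $m$, there are such instances with linear costs in which every plan minimizing $\phi^\pm$ has $\phi\ge m^{1/4}\,\mathrm{OPT}/100$.*

*Proof.* Assume $\boldsymbol\sigma\ne0$. Choose one activity $e$ with probability $\sigma_e^2/\|\boldsymbol\sigma\|_2^2$. Let $\tilde{\boldsymbol s}$ equal $\|\boldsymbol\sigma\|_2$ there and zero elsewhere. Its mean $\boldsymbol b$ is at most $\boldsymbol\sigma\le\boldsymbol\mu$, and its covariance is $\operatorname{Diag}(\boldsymbol\sigma)^2-\boldsymbol b\boldsymbol b^T$. By Lemma 1,

$$\phi\ge\|\boldsymbol\sigma\|_2. \tag{5.1}$$

Now take a distribution feasible for $\phi^\pm$. Let $x_e$ be the probability that $e$ is on the longest path, with ties broken in a fixed way. Two applications of the Cauchy–Schwarz inequality give

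$$\mathbb EZ(\tilde{\boldsymbol t})\le\sum_e\big(\mu_ex_e+\sigma_e\sqrt{x_e}\big)\le Z(\boldsymbol\mu)+\Big(\sum_e\sigma_ex_e\Big)^{1/2}\Big(\sum_e\sigma_e\Big)^{1/2}.$$

We have $\sum_e\sigma_ex_e\le Z(\boldsymbol\mu)\le\phi$, and (5.1) gives $\sum_e\sigma_e\le\sqrt m\,\phi$. This proves the upper bounds. Example 1 proves the last claim. □

### Example 1 (Series-Parallel Network)

Fix $k\ge400$ and place two networks in series:

1. The first has $k$ parallel branches. Each branch is a series of $k$ pairs of parallel activities. Every activity has $\mu_e=1$ and $\bar\sigma_e=1$.
2. The second has $2k^2$ parallel activities with $\mu_e=k$ and $\bar\sigma_e=\sqrt k/10$.

The means are fixed, choosing $\sigma_e\in[0,\bar\sigma_e]$ costs $1-\sigma_e/\bar\sigma_e$, and $B=2k^2$. Thus $m=4k^2$, and the budget can remove all variance from either network.

We use the elementary bound $\mathbb E\max_j\tilde X_j\le\max_j\mathbb E\tilde X_j+(\sum_j\operatorname{Var}\tilde X_j)^{1/2}$. With nonnegative durations, a path through a branch is no longer than the sum of all durations in that branch. Spending the budget on the second network therefore gives $\mathrm{OPT}\le(2+\sqrt2)k+k\le5k$. Spending it on the first gives $\phi^\pm\le2k+0.15k^{3/2}$.

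For any plan, let $\Lambda$ be the sum of the standard deviations in the first network. Choose a branch uniformly. On it, set $\tilde t_e=1\pm\sqrt k\,\sigma_e$ with independent fair signs, and set $\tilde t_e=1$ on the other branches. Use independent durations in the second network. This distribution is feasible for $\phi^\pm$. A pair $e,f$ in the chosen branch contributes at least $\sqrt k(\sigma_e+\sigma_f)/4$ in expectation, so $\phi^\pm\ge\Lambda/(4\sqrt k)$.

A plan minimizing $\phi^\pm$ thus has $\Lambda\le8k^{3/2}+0.6k^2\le k^2$. It spends at least $k^2$ on the first network and at most $k^2$ on the second. The standard deviations in the second network then sum to at least $k^{5/2}/10$. By (5.1),

$$\phi\ge\frac{k^{3/2}}{10\sqrt2}\ge\frac{m^{1/4}}{100}\,\mathrm{OPT}.$$

### Example 2 (Grid Network)

Consider the grid on $\{0,\dots,k\}^2$ with arcs directed right and up, as in the experiments of [1]. Let all activities have the same moments, with $0<\sigma\le\mu$. We claim that

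$$\phi=\Theta\big(k\mu+k^{4/3}\mu^{1/3}\sigma^{2/3}\big). \tag{5.2}$$

Put $x=(k\sigma^2/\mu^2)^{1/3}$, so that the second term equals $k\mu x$. For an integer $a\in[1,k]$, assign an arc with tail $(i,j)$ to the box $(\lfloor i/a\rfloor,\lfloor j/a\rfloor)$.

A box has at most $2a^2$ arcs, a path meets at most $3k/a$ boxes, and the grid has at most $4k^2$ arcs. Bound a path by the total duration of the boxes it meets. The Cauchy–Schwarz inequality then gives $\phi\le6ka\mu+2k\sigma\sqrt{3k/a}$. Taking $a=\lceil x\rceil$ proves the upper bound.

For the lower bound, $\phi\ge2k\mu$, so we may assume $x\ge2$. Take $a=\lfloor x/2\rfloor$ and $n=\lfloor k/(2a)\rfloor\ge k/(4a)$. Draw $d$ uniformly from $\{0,\dots,n-1\}$. For $j=0,\dots,n-1$, step to a uniform horizontal arc of box $(j+d,j)$, using height $a^2\mu$ on the front. Every load is at most $a^2\mu^2/n\le\sigma^2$, and the gain is at least $na^2\mu/2\ge k\mu x/32$. Proposition 1 completes the proof of (5.2).

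This example shows that $\phi$ is not convex, even in $\sigma$ alone. With $\mu=1$, convexity on $[0,1]$ would give $\phi=O(k)$ at $\sigma=k^{-1/3}$, whereas (5.2) gives order $k^{10/9}$.

## 6 Conclusions

Requiring uncorrelated durations to be nonnegative destroys the convexity of distributionally robust crashing, and ignoring the requirement can cost a polynomial factor. We have shown that, under one separable budget constraint, the problem can still be approximated within a polylogarithmic factor on every network by linear programming.

The guarantees are asymptotic. We have not optimized their constants or tested the algorithm numerically. We do not know whether a constant factor is achievable, and we do not treat arbitrary correlation matrices or resources shared among activities. Upper bounds on the durations would be a natural next constraint to study, since our lower bounds rely on rare long delays.

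## Appendix

### Proof of Proposition 1

The walk makes at most $m$ moves. Let $\boldsymbol\pi_i$ and $\boldsymbol h_i$ be the step and the heights used in move $i$, both set to zero after the walk stops. They are determined by the history $\mathcal H_{i-1}$, which includes the initial draw of the policy. Let $X_{ie}$ indicate that move $i$ arrives at $e$, and put

$$b_{ie}=\pi_{ie}h_{ie}\le\mu_e,\qquad S_e=\sum_ib_{ie}.$$

Each activity is visited at most once, so $g=\sum_e\mathbb ES_e$ and $q_e=\mathbb E\sum_i\pi_{ie}h_{ie}^2$. We will subtract the conditional means $b_{ie}$ from the delays. To preserve nonnegativity, we must first control their sum $S_e$.

Fix $e$ with $\mu_e>0$. Let $I_j$ indicate that move $j$ goes from an index below $e$ to an index at least $e$. Then $\sum_jI_j\le1$. If $b_{je}>0$, then $e$ is in the front of $\boldsymbol\pi_j$, so $\mathbb E[I_j\mid\mathcal H_{j-1}]\ge\frac12$. In all cases, therefore, $b_{je}\le2\mu_e\mathbb E[I_j\mid\mathcal H_{j-1}]$. It follows that $\mathbb E[\sum_{j\ge i}b_{je}\mid\mathcal H_{i-1}]\le2\mu_e$, and

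$$\mathbb ES_e^2\le2\,\mathbb E\sum_ib_{ie}\sum_{j\ge i}b_{je}\le4\mu_e\,\mathbb ES_e.$$

Since $\min(S,2\mu_e)\ge S-S^2/(8\mu_e)$ for $S\ge0$, we obtain

$$\mathbb E\min(S_e,2\mu_e)\ge\tfrac12\,\mathbb ES_e. \tag{A.1}$$

This also holds when $\mu_e=0$, since then $S_e=0$.

Reduce the heights to values $h'_{ie}\in[0,h_{ie}]$, still determined by $\mathcal H_{i-1}$, so that $b'_{ie}=\pi_{ie}h'_{ie}$ satisfies

$$\sum_{j\le i}b'_{je}=\min\Big(\sum_{j\le i}b_{je},\,2\mu_e\Big)\qquad\forall i.$$

The walk itself is unchanged. Define

$$\tilde s_e=\mu_e+\frac12\sum_i\big(h'_{ie}X_{ie}-b'_{ie}\big).$$

Then $\tilde s_e\ge\frac12\sum_ih'_{ie}X_{ie}\ge0$. The summands, viewed as vectors indexed by $e$, are martingale differences. Each move arrives at only one activity. Hence $\mathbb E\tilde{\boldsymbol s}=\boldsymbol\mu$ and

$$\operatorname{Cov}(\tilde{\boldsymbol s})=\frac14\operatorname{Diag}(\boldsymbol q')-\frac14\,\mathbb E\sum_i\boldsymbol b_i'\boldsymbol b_i'^{\,T},\qquad q'_e=\mathbb E\sum_i\pi_{ie}(h'_{ie})^2\le\sigma_e^2.$$

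There are finitely many histories, so $\operatorname{Diag}(\boldsymbol\sigma)^2-\operatorname{Cov}(\tilde{\boldsymbol s})$ is completely positive. The visited activities form a chain. Lemma 1, (1.1) and (A.1) now give

$$\phi\ge\mathbb EZ(\tilde{\boldsymbol s})\ge\frac12\,\mathbb E\sum_{i,e}h'_{ie}X_{ie}=\frac12\sum_e\mathbb E\min(S_e,2\mu_e)\ge\frac g4.\qquad□$$

### Proof of Proposition 3

Shift the schedule so that its values lie in $[0,Y]$, where $Y=\operatorname{osc}_R(\boldsymbol y)$. We construct a random partition of $R$, independent of the durations.

Rank the activities of $R$ in uniformly random order. For each $\lambda\in\mathcal D$, put $r=\lambda/2$ and cut the real line into windows $[a,a+r)$, with an independent uniformly random offset. If $e$ has level $\lambda$ and $y_e\in[a,a+r)$, define

$$A_e=\{u\in R:\ u\preceq e,\ y_u\ge a-r\}.$$

This set contains $e$. Its element of least rank is the *leader* of $e$. A *cluster* consists of the activities with the same level, window and leader. We write $\lambda_S$ for the level of a cluster $S$.

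**Lemma 2.** *Every cluster satisfies $\mu(S)\le2\lambda_S$. For every fixed chain $C\subseteq R$,*

$$\mathbb E\sum_{S:\,S\cap C\ne\emptyset}\lambda_S\le4JY+64JT.$$

*Proof.* If $e$ has level $\lambda$ and leader $u$, then $e\succeq u$ and $y_e<a+r\le y_u+\lambda$. By (3.7), the members of the cluster other than $u$ have total mean at most $\lambda$. If $u$ is itself a member, then $\mu_u\le\lambda$. This proves the first claim.

For real $x$ and $r>0$, put

$$A(x,r)=\{u\in R:\ y_u\ge x-r,\ \text{and } u\preceq f\text{ for some }f\in C\text{ with }y_f<x\},$$

and define

$$H(x,r)=\sum_{j=1}^{|A(x,r)|}\frac1j,\qquad G(r)=\int_{\mathbb R}H(x,r)\,dx.$$

The set $A(x,r)$ is empty unless $0<x\le Y+r$. Also $H(x,r)\le1+\ln m\le J-1$. Thus

$$0\le G(r)\le(J-1)(Y+r). \tag{A.2}$$

Fix a level $\lambda=2r$ and a window $[a,a+r)$. We always have $A(a,r)\subseteq A(a+r,2r)$. Consider the activities $e\in C$ of this level in this window. Their sets $A_e$ increase along the chain and satisfy

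$$A(a,r)\subseteq A_e\subseteq A(a+r,2r).$$

The first inclusion holds because $f\in C$ and $y_f<a\le y_e$ imply $f\prec e$.

List $A(a+r,2r)$, without looking at the ranks, so that $A(a,r)$ and all these sets $A_e$ are initial segments. Each leader is either the element of least rank in $A(a,r)$, or an element in a position $j>|A(a,r)|$ whose rank is least among the first $j$. For a given $j$, the latter event has probability $1/j$. So the expected number of clusters of this level and window that meet $C$ is at most

$$\mathbf 1\{-r<a\le Y\}+H(a+r,2r)-H(a,r).$$

Let $N_\lambda$ count the clusters of level $\lambda$ that meet $C$. Summing over the windows and averaging over the offset gives

$$\frac\lambda2\,\mathbb EN_\lambda\le Y+\frac\lambda2+G(\lambda)-G(\lambda/2).$$

The last two terms telescope over $\lambda\in\mathcal D$. By (A.2),

$$\sum_{\lambda\in\mathcal D}\frac\lambda2\,\mathbb EN_\lambda\le JY+32T+(J-1)(Y+32T)\le2JY+32JT.\qquad□$$

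We now finish the proof of Proposition 3. Fix $\boldsymbol t\ge0$ and a chain $C\subseteq R$. Nonnegativity and the inequality $x\le\lambda+x^2/(4\lambda)$ give

$$t(C)\le\sum_{S:\,S\cap C\ne\emptyset}t(S)\le3\sum_{S:\,S\cap C\ne\emptyset}\lambda_S+\sum_S\frac{(t(S)-\mu(S))^2}{4\lambda_S}.$$

Average over the partition and apply Lemma 2. The resulting bound does not depend on $C$, so

$$Z(\boldsymbol t_R)\le12JY+192JT+\mathbb E_{\mathrm{partition}}\sum_S\frac{(t(S)-\mu(S))^2}{4\lambda_S}.$$

For any distribution in the definition of $\bar\phi_R$ and any fixed set $S$, we have $\mathbb E(\tilde t(S)-\mu(S))^2\le\sum_{e\in S}\sigma_e^2$. Taking expectations over the durations proves the proposition. □
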